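# Vetoes and Few-Bit Signals in the Online Multidimensional Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much the dimensions of an online multidimensional knapsack must communicate about an arriving item. Yang et al. gave a linear reservation policy with competitive ratio $O(\sqrt{\theta\alpha})$ and an exponential one with ratio $O(\log\theta\alpha)$. Here $\theta$ bounds the fluctuation of unit values, and $\alpha=C/C_1$ for capacities $C_1\le\dots\le C_m$ with sum $C$. The two policies also differ in how they combine dimensions: the exponential policy adds up their costs, whereas the linear policy only gives each a veto. We let every dimension see the item's value and its own share of the weight, and send one of $R\ge2$ signals to a coordinator. For small items, $\theta\ge2$, and every capacity vector, we show that the optimal deterministic ratio is, up to absolute constants,
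$$\max_{1\le k\le m}\ k^{1/(R-1)}\log\frac{\theta C}{k^{R/(R-1)}C_k}.$$
For equal capacities the formula holds for all $\theta\ge1$. In that case the linear policy's guarantee is order-optimal among deterministic veto policies when $\theta\le m$, and $\log\log m\pm O(1)$ bits per dimension are necessary and sufficient for a deterministic ratio of $O(\log\theta\alpha)$. For small items and $\theta\ge 2$, we also determine the optimal randomized ratio against an oblivious adversary up to a factor $O(R)$. That lower bound needs long inputs: on $n$ items, vetoes with private coins achieve $O(\log (2n)\log\theta\alpha)$.

## 1 INTRODUCTION

In the online knapsack problem, items are revealed one at a time and each must be accepted or rejected on arrival. When items are small and their unit values lie in $[1,\theta]$, the optimal competitive ratio is $1+\ln\theta$ [16]. Yang, Zeynali, Hajiesmaili, Sitaraman and Towsley [14] studied the multidimensional version, OMdKP, in which an item consumes $m$ resources at once. They designed two reservation policies, which charge an item a utilization-dependent cost in every dimension. The linear policy LinRP is $O(\sqrt{\theta\alpha})$-competitive. The exponential policy ExpRP is $O(\log\theta\alpha)$-competitive, which is order-optimal.

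It is tempting to attribute this gap to the shape of the reservation function. However, ExpRP compares an item's value with the *sum* of its costs, while LinRP compares it with their *maximum*. Under LinRP, the manager of each resource can therefore estimate its own part of the demand and answer yes or no. Under ExpRP, the managers must report numbers. We ask whether the square root is the price of the linear function or of the yes/no answer, and how quickly this price falls when slightly longer answers are allowed.

The difficulty is that a manager cannot tell how much of an item's value is needed to pay the other managers. If all are lenient, one unit of value can buy capacity in many dimensions at once. If all are strict, they reject good items that need only one scarce resource. Our policies attach to each price an estimate of how many dimensions compete for the item's value at that price. This estimate sets both how coarsely costs are reported and how slowly the price rises.

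**Contributions.** First, we determine the optimal deterministic ratio with $R$ signals per dimension, for small items, $\theta\ge2$ and every capacity vector (Theorems 1 and 2). It is $\Theta(\Lambda)$, where $\Lambda$ is the expression in the abstract. The upper bound holds for all $\theta\ge1$, and so does the lower bound when capacities are equal (Theorem 6). For equal capacities this gives the following ratios.

| Signals | Range | Optimal deterministic ratio |
|---|---|---|
| $2$ (veto) | $1\le\theta\le m$ | $\Theta(\sqrt{\theta m})$ |
| $2$ (veto) | $\theta\ge m$ | $\Theta(m\log(2\theta/m))$ |
| $R$ | $1\le\theta\le m^{1/(R-1)}$ | $\Theta\big(R((\theta m)^{1/R}-1)\big)$ |
| $R\ge1+\log m$ | $\theta\ge1$ | $\Theta(\log\theta m)$ |

In the first regime, no change of reservation function improves the order of LinRP's guarantee. For constant $\theta$, a third signal already turns the square root into a cube root. For large $\theta$ or unequal capacities, our veto policy can improve on the guarantee of LinRP exponentially.

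Second, for small items and $\theta\ge2$, we determine the optimal randomized ratio up to a factor $O(R)$, again for every capacity vector (Theorems 3 and 4). For equal capacities and fixed $R$ and $\theta\ge2$, it is $\Theta((m/\log m)^{1/R})$. This bound concerns inputs of unrestricted length. On $n$ items, a veto policy with private coins is $O(\log(2n)\log\theta\alpha)$-competitive (Theorem 5).

## 2 OMDKP WITH LIMITED SIGNALS

**Problem Statement.** A knapsack has $m\ge2$ dimensions with capacities $0<C_1\le\dots\le C_m$. Let $C=\sum_jC_j$ and $\alpha=C/C_1$. Item $i$ has value $v_i>0$ and weights $w_{i,j}\ge0$ satisfying
$$\sum_jw_{i,j}\le v_i\le\theta\sum_jw_{i,j},\qquad a_{i,j}:=\frac{w_{i,j}}{C_j}\le\varepsilon .$$
The capacities, $\theta$ and $\varepsilon$ are known in advance, but the number of items $n$ is not. Admission is irrevocable, and no capacity may ever be exceeded.

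An *$R$-signal policy* consists of $m$ managers and a coordinator. When item $i$ arrives, manager $j$ sees $v_i$ and $w_{i,j}$. The managers simultaneously send one of $R$ signals each. The coordinator sees $v_i$ and the signals, and admits or declines the item. A *veto policy* is a 2-signal policy that admits exactly when all managers agree. LinRP, including its capacity check, is a veto policy.

All parties may know everything about earlier items and decisions, and the signals may be arbitrary functions of what a manager knows. This strengthens our lower bounds. Our policies use only a discretized utilization.

**Additional Notations and Assumptions.** We write $\log$ for the base-2 logarithm, $r=R-1\ge1$, and $B=\theta C$. No feasible packing has value above $B$. Our upper bounds assume
$$\varepsilon\le\frac1{2\log(2\theta\alpha)},\tag{1}$$
which is of the same order as the assumption for ExpRP in [14]. Our lower bounds hold for every $\varepsilon\in(0,1]$.

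For real $t\ge1$, define
$$\kappa_t(x)=\max\{1,x/t\}^{1/r},\qquad \Lambda_t=\max_{k\in[m]}\ \kappa_t(k)\log\frac{B}{k\,\kappa_t(k)\,C_k},\qquad\Lambda=\Lambda_1 .\tag{2}$$
Values $t>1$ are needed only for randomized policies. The following facts are proved in Appendix A.1.

**Lemma 1.** *For $t\ge1$, we have $\Lambda_t\ge\log\theta\alpha\ge1$ and $\Lambda/t\le\Lambda_t\le2\Lambda$. Moreover, $\Lambda_m=\log\theta\alpha$.*

**Competitive Framework.** The competitive ratio $\mathsf{CR}(\mathsf A)$ is the supremum of $\mathsf{OPT}(\omega)/\mathbb E[\mathsf A(\omega)]$ over finite inputs $\omega$. A randomized policy is a distribution over deterministic ones, so its coins may be shared by all parties. The input does not depend on the coins.

## 3 DETERMINISTIC POLICIES

### 3.1 Online Algorithms

*3.1.1 Warm-up: The Cost of a Veto.* For intuition, take unit capacities and constant $\theta$, and suppose $k$ managers each charge $p$ per unit of capacity. An item whose cost equals its value in each of these dimensions escapes all vetoes. Such items fill all $k$ dimensions for a profit of about $p$. Meanwhile, items that cost slightly too much in a single dimension are vetoed, although together they may be worth about $kp$.

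Items of the first kind exist when $p\gtrsim k$, and a profit of $kp$ is attainable when $kp\lesssim m$. The loss $k$ can therefore be about $\sqrt m$, regardless of how the price $p$ was computed.

*3.1.2 The Reservation Function.* Fix $t\ge1$, and set $c=20\Lambda_t$ and $q_h=B2^{-h}$. Define
$$h_j=\max\Big\{0,\Big\lfloor\log\frac{B}{\Lambda_tC_j}\Big\rfloor\Big\},\qquad k_h=|\{j:h_j\ge h\}| .$$
Then $\log\theta\alpha\ge h_1\ge\dots\ge h_m$ and $q_{h_j}\le2\Lambda_tC_j$. For $1\le h\le h_j$, let
$$N_j(h)=\min\big\{2^h,\sqrt{j\,k_h}\big\},\qquad K_j(h)=\kappa_t(N_j(h)).$$
The number $N_j(h)$ is our estimate of the number of competing dimensions.

Let $u_j$ be the utilization of dimension $j$. We divide the range of $u_j/C_j$ into consecutive segments, each containing its left endpoint:

- a *free* segment $[0,1/8)$ with price $0$;
- for $h=h_j,h_j-1,\dots,1$, a *priced* segment of length $K_j(h)/c+\varepsilon$ with price $q_h$;
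- a final *closed* segment with price $q_0=B$.

The next lemma, proved in Appendix A.2, shows that the segments fit.

**Lemma 2.** *For every $j$, we have $\sum_{h=1}^{h_j}K_j(h)\le7\Lambda_t$.*

By Lemma 2 and (1), the closed segment starts no later than $1/8+7/20+\varepsilon h_j\le1-\varepsilon$. All our policies decline every item once some dimension is closed, so they respect the capacities.

When an item is fixed, $\pi_j$ denotes the price of dimension $j$ on its arrival, and $J$ denotes the set of dimensions in priced segments. For $j\in J$, we write $N_j$ and $K_j$ for the parameters of the current segment. The *relative cost* of item $i$ in dimension $j$ is
$$y_j=\pi_j\,a_{i,j}/v_i .$$

*3.1.3 The Signaling Reservation Policy (SigRP).* This policy uses $t=1$.

> **Algorithm 1.** SigRP, upon arrival of item $i$
>
> 1. **Signaling:** Each manager $j\in J$ rounds $y_j$ down to $\hat y_j\in\{0,K_j^{1-r},\dots,K_j^{-1},1\}$ and sends its position in this list. A free dimension reports $\hat y_j=0$, and a closed one reports $\hat y_j=1$.
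> 2. **Decision Making:** Admit the item if $\sum_j\hat y_j<1$.

The list has $R$ positions. For $R=2$ it is $\{0,1\}$, so SigRP is a veto policy and the coordinator needs no state. For $R>2$, the coordinator needs each manager's current segment. This takes at most $\log(2\theta\alpha)$ notifications per manager over the entire run.

### 3.2 Competitive Analysis

#### 3.2.1 Main Results

**Theorem 1** (Deterministic Lower Bound). *If $\theta\ge2$, every deterministic $R$-signal policy has competitive ratio at least $\Lambda/96$. This holds already on inputs with $O(\theta\alpha/\varepsilon)$ items.*

**Theorem 2.** *Under (1), for every $\theta\ge1$, we have $\mathsf{CR}(\mathrm{SigRP})\le753\Lambda$.*

Together with Theorem 6, which covers equal capacities with $\theta<2$, these results give the following. The calculations are in Appendix A.3.

**Corollary 1.** *Assume (1).*

*(a) For all capacities, SigRP has ratio $O\big(R((\theta\alpha)^{1/R}-1)\big)$. If $R\ge1+\log m$, it has ratio $O(\log\theta\alpha)$.*

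*(b) For equal capacities, the optimal deterministic ratios are those in the table of Section 1, and a deterministic ratio of $O(\log\theta m)$ requires $R=\Omega(\log m)$.*

**Remarks.** (1) With few signals, $\theta\alpha$ no longer determines the difficulty of the problem. For $\theta=2$ and capacities $(1,M,\dots,M)$ with $M\ge1$, our veto policy has ratio $O(\sqrt m+\log M)$. The guarantee for LinRP in [14] is $O(\sqrt{mM})$.

(2) Theorem 1 allows any rule for combining the signals. Hence, with one bit per dimension and $\theta\ge2$, no deterministic voting rule beats unanimity by more than a constant factor.

(3) We have not optimized the constants.

#### 3.2.2 Proofs

Our lower bounds use inputs with $L$ phases, where phase $s$ has a parameter $p_s=2^{s-1}p_1$. Some items are designated *heavy*. The input may end after any phase.

**Lemma 3.** *Suppose each heavy item $i$ of phase $s$ satisfies $\sum_{j\le k}a_{i,j}\ge Kv_i/p_s$. Let $G_s$ be the expected value of the heavy items admitted in the first $s$ phases. Then $G_s\le2kp_s/(KL)$ for some $s$.*

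*Proof.* Put $G_0=0$. The first $k$ capacity constraints give $\sum_sK(G_s-G_{s-1})/p_s\le k$. Therefore
$$\sum_s\frac{G_s}{p_s}=\sum_s(G_s-G_{s-1})\sum_{s'\ge s}\frac1{p_{s'}}\le2\sum_s\frac{G_s-G_{s-1}}{p_s}\le\frac{2k}K .$$
One of the $L$ terms on the left is at most $2k/(KL)$. ∎

The next bound is known up to its constant [14, 16]. We include a proof because we need it for randomized algorithms and every capacity vector.

**Lemma 4.** *For $\theta\ge1$, every randomized online algorithm has ratio at least $\frac12\log\theta\alpha$, already on inputs with $O(\theta\alpha/\varepsilon)$ items.*

*Proof.* Use the parameters $p=B2^{-h}$ for $h=\lfloor\log\theta\alpha\rfloor,\dots,0$. All are at least $C_1$. Choose $\delta\in[\varepsilon C_1/2,\varepsilon C_1]$ with $p_1/\delta$ an integer.

The phase with parameter $p$ has $p/\delta$ identical heavy items of value $\delta$. Each has weight $\delta C_1/p$ in dimension 1. It has a further total weight of $\delta\max\{0,1/\theta-C_1/p\}$, spread over the other dimensions in proportion to their capacities. Its aggregate size lies in $[\delta/\theta,\delta]$. Since $p/\theta\le C$, all its relative weights are at most $\delta/p\le\varepsilon$. Hence the whole phase fits, and $\mathsf{OPT}\ge p$ after it. Apply Lemma 3 with $k=K=1$. ∎

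**A Proof of Theorem 1.** Let $k^*$ attain $\Lambda$, and put $\kappa=(k^*)^{1/r}$. If $\kappa<8$, then $\Lambda\le8\log\theta\alpha$ and Lemma 4 suffices. Otherwise, let
$$K=\lfloor\kappa/4\rfloor\ge\max\{2,\kappa/6\},\qquad k=2RK^r\le(4K)^r\le k^* .$$

*The items.* The phase parameters, in increasing order, are all numbers
$$p=(B/k)2^{-h}\quad\text{with } h\in\mathbb Z_{\ge0}\text{ and } p\ge4KC_k .\tag{3}$$
Since $B/(4kKC_k)\ge B/(k^*\kappa C_{k^*})=2^{\Lambda/\kappa}$, there are $L\ge\Lambda/\kappa$ phases. Choose $\delta\in[\varepsilon C_1/2,\varepsilon C_1]$ with $kp_1/(8\delta)$ an integer.

For $\mathbf y\in[0,K]^k$ with coordinate sum $|\mathbf y|<2K$, let $I_p(\mathbf y)$ be the item with value $\delta$ and relative weights
$$a_j=\delta\Big(\frac1B+\frac{y_j}p\Big)\ \ (j\le k),\qquad a_j=\frac\delta B\ \ (j>k).\tag{4}$$
Its aggregate size is at least $\delta/\theta$ and at most $\delta/\theta+2KC_k\delta/p\le\delta$, where we use $\theta\ge2$. Also $a_j\le\delta/C_1\le\varepsilon$. So the item is valid.

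*Two indistinguishable items.* Fix a history and any $k/2$ of the first $k$ dimensions. The set
$$Y=\{0,K^{1-r},\dots,K^{-1},1,K\}$$
has $R+1$ elements. Hence each manager $j\le k$ sends the same signal for two values $y_j^-<y_j^+$ in $Y$. There are $R$ possibilities for $y_j^-$, so $K^r$ of the chosen dimensions have a common value $y^-$.

If $y^-=0$, let $S$ consist of these $K^r$ dimensions. If $y^-=K^{-\ell}$, let $S$ consist of $K^\ell$ of them. Let $\mathbf y$ equal $y^-$ on $S$ and zero elsewhere, so that $|\mathbf y|\le1$.

Raising every coordinate $j\in S$ to $y_j^+$ would make the sum at least $K$. Raise them one at a time, and stop when the sum first reaches $K$. The resulting vector $\mathbf y'$ satisfies $K\le|\mathbf y'|<2K$. Call $I_p(\mathbf y)$ *light* and $I_p(\mathbf y')$ *heavy*. They have the same value and produce the same signals, so the policy treats them alike.

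*The adversary.* In every round, the adversary constructs such a pair. It presents the heavy item if the policy would admit it, and the light item otherwise. The phase ends after $kp/(8\delta)$ light items. At most $B/\delta$ items are ever admitted, so every phase ends and the total length is $O(\theta\alpha/\varepsilon)$.

It remains to choose the $k/2$ dimensions. Let $b_j$ be the sum of $\delta y_j/p$ over the light items presented so far in the phase. Since $\sum_jb_j\le k/8$, the adversary can always choose $k/2$ dimensions with $b_j\le1/4$. This keeps every $b_j\le1/4+\delta/p\le1/2$. The terms $\delta/B$ in (4) add at most $kp/(8B)\le1/8$ to each dimension. Thus all light items of the phase fit together, and $\mathsf{OPT}\ge kp/8$ after it.

The policy admits only heavy items. By Lemma 3, its ratio after some phase is at least $KL/16\ge\Lambda/96$. ∎

All our upper bounds follow from one lemma. Consider an item that arrives when no dimension is closed. Call it *cheap* if $\sum_jy_j<1$. For $\gamma\ge1$, call it *$\gamma$-safe* if
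$$\sum_{j\in J:\ \pi_jN_j\ge W}\frac{y_j}{K_j}\ \le\ \gamma\Big(1+\frac1W\sum_{j\in J}\pi_j\Big)\qquad\text{for all }W>0.\tag{5}$$

**Lemma 5.** *Assume (1), and consider a run with parameter $t$ that admits only $\gamma$-safe items. Let $V$ be its profit, and let $X$ be the total value of all cheap items, admitted or not. Then*
$$\mathsf{OPT}\le X+752\,\gamma\Lambda_tV .$$

*Proof.* Let $\pi_j^*$ be the final price of dimension $j$, and let $\Pi=\sum_j\pi_j^*$. If some dimension ends closed, then $\mathsf{OPT}\le B\le\Pi$. Otherwise, since prices never fall, every item that is not cheap has $v_i\le\sum_j\pi_j^*a_{i,j}$. A feasible set of such items is worth at most $\Pi$. In both cases,
$$\mathsf{OPT}\le X+\min\{B,\Pi\}.$$
Put $W=4\gamma cV$. If $V=0$, then $\Pi=0$. If $W\ge B$, the claim also follows. So assume $0<W<B$.

We split the dimensions with positive final price into three groups. No priced segment is skipped, because each is longer than $\varepsilon$. If dimension $j$ has left a priced segment, let $h(j)$ index the last one it left. Then $\pi_j^*=2q_{h(j)}$.

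*Group 1: dimensions that have left no priced segment.* Here $\pi_j^*=q_{h_j}\le2\Lambda_tC_j\le16\Lambda_tu_j$, where $u_j$ is the final utilization. Unit values are at least one, so $\sum_ju_j\le V$. This group contributes at most $16\Lambda_tV$ to $\Pi$.

*Group 2: dimensions with $q_{h(j)}N_j(h(j))<W$.* Since $q_h2^h=B>W$, these dimensions have $N_j(h(j))=\sqrt{jk_{h(j)}}$. Let $l$ be the largest index in the group. We have $k_{h(l)}\ge l$, and hence $q_{h(l)}<W/l$.

Take any $j$ in the group. If $h(j)\ge h(l)$, then $q_{h(j)}<W/l\le W/\sqrt{jl}$. If $h(j)<h(l)$, then $k_{h(j)}\ge l$, and again $q_{h(j)}<W/\sqrt{jl}$. This group contributes at most
$$2\sum_{j\le l}\frac W{\sqrt{jl}}\le4W=16\gamma cV .$$

*Group 3: dimensions with $q_{h(j)}N_j(h(j))\ge W$.* Let $A_j$ be the set of admitted items that arrived while $j$ was in segment $h(j)$. The dimension entered this segment within $\varepsilon$ of its left endpoint, so $\sum_{i\in A_j}a_{i,j}\ge K_j(h(j))/c$. Writing $y_{i,j}$ for the relative costs of item $i$, we get
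$$q_{h(j)}\le c\sum_{i\in A_j}v_i\,\frac{y_{i,j}}{K_j(h(j))}.$$
Sum over the group and exchange the two sums. Whenever $i\in A_j$, dimension $j$ appears on the left of (5) for item $i$. Hence
$$\sum_{j\text{ in Group 3}}q_{h(j)}\le\gamma cV(1+\Pi/W)=\gamma cV+\Pi/4 .$$
This group contributes at most $2\gamma cV+\Pi/2$.

Adding the three groups and rearranging gives $\Pi\le32\Lambda_tV+36\gamma cV\le752\gamma\Lambda_tV$. ∎

**A Proof of Theorem 2.** SigRP rounds costs down, so it admits every cheap item and $X\le V$.

For an admitted item, no dimension is closed and every $\hat y_j<1$. For $j\in J$, either $\hat y_j>0$ and $y_j\le K_j\hat y_j$, or $\hat y_j=0$ and $y_j<K_j^{1-r}=K_j/N_j$. Thus
$$y_j/K_j\le\hat y_j+1/N_j .$$
The dimensions on the left of (5) have $1/N_j\le\pi_j/W$, so the item is 1-safe. Lemma 5 gives the ratio $1+752\Lambda\le753\Lambda$. ∎

## 4 RANDOMIZED POLICIES

Randomization lets a policy occasionally grant a large allowance to a few dimensions. However, if a harmful item has any positive chance of admission, an adversary can offer it until it is admitted. The benefit of randomization therefore depends on whether the input length is restricted. Throughout this section,
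$$\tau=1+\tfrac12\ln\Lambda .$$

### 4.1 Online Algorithms

The policy SigRP-R uses the reservation function with $t=\tau$. For each item it draws fresh independent exponential variables $E_j$ of mean one, which the coordinator also sees.

> **Algorithm 2.** SigRP-R, upon arrival of item $i$
>
> 1. **Signaling:** Manager $j\in J$ has the $r-1$ fixed thresholds $K_j^{-\ell}/\tau$, for $1\le\ell\le r-1$, and the random threshold $(1+E_j)/\tau$. It reports the smallest threshold $\bar y_j\ge y_j$, or $\bar y_j=\infty$ if there is none.
> 2. **Decision Making:** Admit the item if no dimension is closed and (5) holds with $\gamma=12$ and $\bar y_j$ in place of $y_j$.

It suffices to test (5) at the at most $m$ values $W=\pi_jN_j$.

The policy CoinRP uses $t=m$, so that every $K_j=1$. It borrows the marking rule of random exponential marking [3], under which independent local coins implicitly add up prices.

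> **Algorithm 3.** CoinRP, upon arrival of item $i$
>
> 1. **Signaling:** A closed dimension vetoes. Every other dimension vetoes independently with probability $1-e^{-y_j}$.
> 2. **Decision Making:** Admit the item if there is no veto.

### 4.2 Competitive Analysis

#### 4.2.1 Main Results

**Theorem 3** (Randomized Lower Bound). *If $\theta\ge2$, every randomized $R$-signal policy has competitive ratio $\Omega(\Lambda_\tau/R)$.*

**Theorem 4.** *Under (1), for every $\theta\ge1$, SigRP-R has competitive ratio $O(\Lambda_\tau)$.*

**Theorem 5.** *Under (1), for every $\theta\ge1$, CoinRP has ratio $O(\log(2n)\log\theta\alpha)$ on inputs with $n$ items. It does not need to know $n$.*

**Remarks.** (1) The constants in these theorems are absolute. For equal capacities and fixed $R$ and $\theta\ge2$, the optimal randomized ratio is $\Theta((m/\log m)^{1/R})$ as $m\to\infty$; see Appendix A.3.

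(2) Take equal capacities, $\theta=2$ and equality in (1). On inputs of length $O(m\log m)$, Theorems 1 and 5 separate deterministic vetoes, with ratio $\Omega(\sqrt m)$, from randomized vetoes, with ratio $O(\log^2m)$.

#### 4.2.2 Proofs

**A Proof of Theorem 3.** Let $k$ attain $\Lambda_\tau$, and put $K=\kappa_\tau(k)/32$ and $\mu=16\tau$. If $K<8r$, then $\Lambda_\tau\le256r\log\theta\alpha$ and Lemma 4 suffices. Assume $K\ge8r$. Then
$$k=\tau(32K)^r\ge2\mu K^r .$$
Use the phases (3) and the items (4) with these values of $k$ and $K$, and with a small $\delta\le\varepsilon C_1$ chosen below. As before, the items are valid, and the number of phases satisfies $KL\ge\Lambda_\tau/32$.

*Light and heavy items.* Let $Y'=\{0\}\cup\{K^{-\ell}/\mu:-1\le\ell\le r-1\}$, a set of size $R+1$. The heavy items are $I_p(\mathbf y)$ for $\mathbf y$ in the finite nonempty set
$$\mathcal H=\{\mathbf y\in(Y')^k:K/2\le|\mathbf y|<2K\}.$$
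Now draw $\mathbf y$ with independent coordinates. For $0\le\ell<r$, coordinate $y_j$ equals $K^{-\ell}/\mu$ with probability $\mu K^\ell/k$. It equals zero with the remaining probability, which is at least $1/2$. Then $\mathbb Ey_j=r/k$ and $\mathbb E|\mathbf y|=r\le K/8$.

A random light item is $I_p(\mathbf y)$ with $\mathbf y$ conditioned on $|\mathbf y|<K/2$. By Markov's inequality, this conditioning at most doubles probabilities and expectations of nonnegative variables.

Fix the policy's coins and a history. Call the next round *open* if the policy would admit at least one heavy item of the current phase.

*Claim. In a round that is not open, a random light item is admitted with probability at most $2e^{-\mu/8}$.*

To prove this, choose for each $j\le k$ values $y_j^-<y_j^+$ in $Y'$ that produce the same signal. For the unconditioned vector, let
$$Z=\sum_{j\le k}y_j^+\,\mathbf 1\{y_j=y_j^-\}.$$
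The terms are independent and lie in $[0,K/\mu]$. Each has mean at least $K/k$. Indeed, if $y_j^-=K^{-\ell}/\mu$, the mean is at least $(\mu K^\ell/k)K^{1-\ell}/\mu=K/k$. If $y_j^-=0$, it is at least $K^{1-r}/(2\mu)\ge K/k$. The Chernoff bound gives $\Pr[Z<K/2]\le e^{-\mu/8}$.

Suppose $Z\ge K/2$ and $|\mathbf y|<K/2$. Raise the coordinates with $y_j=y_j^-$ to $y_j^+$, one at a time, until the sum reaches $K/2$. The result lies in $\mathcal H$ and produces the same signals as $\mathbf y$. So $I_p(\mathbf y)$ is declined, which proves the claim.

*The input.* Each phase has $T$ independent rounds. With probability $\eta_p=kp/(8r\delta T)$, a round presents a random light item. Otherwise it presents a uniformly random heavy item. We take $T$ large enough that $\eta:=\max_p\eta_p\le1/2$. This distribution does not depend on the policy.

*The optimum.* The light items of a phase have expected total value $kp/(8r)$. Their expected total relative weight in any dimension is at most
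$$\frac{kp}{8r}\Big(\frac1B+\frac{2r}{kp}\Big)\le\frac38 .$$
These totals are sums of independent nonnegative terms bounded by $\delta$ and $\delta/C_1$, respectively. Their variances therefore tend to zero with $\delta$, uniformly in $T$. By Chebyshev's inequality and a union bound over the dimensions, we can fix $\delta$ so that, for all $s$ and $T$, the expected optimum after phase $s$ is at least $kp_s/(16r)$.

*The policy's profit.* An open round leads to an admission with probability at least $1/(2|\mathcal H|)$, and at most $B/\delta$ items are admitted. So the expected number of open rounds is at most $2|\mathcal H|B/\delta$. The light items arriving in open rounds have expected value at most $2\eta|\mathcal H|B$, which tends to zero as $T\to\infty$.

By the claim, the other light items admitted in the first $s$ phases have expected value at most $2e^{-\mu/8}\cdot2kp_s/(8r)$. Both bounds remain true after averaging over the coins. Lemma 3, with $K/2$ in place of $K$, gives an $s$ with $G_s\le4kp_s/(KL)$. Stopping after that phase and letting $T\to\infty$ yields
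$$\frac1{\mathsf{CR}}\le\frac{64r}{KL}+8e^{-2\tau}\le\frac{2048r+8}{\Lambda_\tau}.$$
The last step uses $e^{2\tau}=e^2\Lambda\ge\Lambda_\tau$, from Lemma 1. ∎

**A Proof of Theorem 4.** Since $y_j\le\bar y_j$, every admitted item is 12-safe. We show that a cheap item is admitted with probability at least $e^{-\tau}/2$, given any history.

The event that $E_j\ge\tau y_j$ for all $j\in J$ has probability at least $e^{-\tau}$. Condition on it. By memorylessness, the variables $E_j'=E_j-\tau y_j$ are again independent exponentials of mean one. The random threshold equals $y_j+(1+E_j')/\tau$, so $\bar y_j$ is finite. We claim that
$$\bar y_j/K_j\le(2+E_j')(y_j+1/N_j).\tag{6}$$
Recall that $\tau K_j^r\ge N_j$. There are three cases.

- If $\bar y_j$ is the lowest fixed threshold, then $\bar y_j/K_j=K_j^{-r}/\tau\le1/N_j$.
- If it is a higher fixed threshold, then $\bar y_j\le K_jy_j$.
- If it is the random threshold, then $\bar y_j/K_j\le y_j+(1+E_j')/(\tau K_j)$. For $r=1$, we have $1/(\tau K_j)\le1/N_j$. For $r\ge2$, we have $1/(\tau K_j)<y_j$, because $y_j$ exceeds all fixed thresholds.

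This proves (6). Since $\mathbb E[2+E_j']=3$, Markov's inequality shows that, with probability at least $1/2$, both
$$\sum_{j\in J}(2+E_j')y_j\le12\qquad\text{and}\qquad\sum_{j\in J}(2+E_j')\pi_j\le12\sum_{j\in J}\pi_j$$
hold. Together with (6), and with $1/N_j\le\pi_j/W$ on the left of (5), they imply admission.

Consequently $\mathbb EX\le2e^\tau\,\mathbb EV$, and Lemma 5 gives a ratio of $2e^\tau+O(\Lambda_\tau)$. Finally $\tau\le\sqrt\Lambda$, so Lemma 1 gives $e^\tau=e\sqrt\Lambda\le e\Lambda/\tau\le e\Lambda_\tau$. ∎

**A Proof of Theorem 5.** While no dimension is closed, an item is admitted with probability $\exp(-\sum_jy_j)$. Hence $\mathbb EX\le e\,\mathbb EV$.

Let $\gamma=\ln(3n)$. By a union bound, with probability at least $2/3$ every admitted item has $\sum_jy_j\le\gamma$, and is thus $\gamma$-safe. Applying Lemma 5 on this event, with $\Lambda_m=\log\theta\alpha$, gives
$$\tfrac23\,\mathsf{OPT}\le\big(e+752\ln(3n)\log\theta\alpha\big)\,\mathbb EV .\qquad∎$$

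## 5 EXTENSION TO UNIT DENSITIES

When $\theta=1$, a manager learns the total weight in the other dimensions by subtracting its own weight from the value. The construction in Theorem 1 then fails, because its two items have equal values but different aggregate sizes. For equal capacities, we can hide the difference in additional dimensions.

**Theorem 6.** *For equal capacities and $1\le\theta<2$, every deterministic $R$-signal policy has ratio $\Omega(\Lambda)$, even on inputs whose unit values all equal one.*

*Proof.* Scale the capacities to one. By (7) in Appendix A.3, $\Lambda\le R((2m)^{1/R}-1)/\ln2$. If $m^{1/R}<36$, this is $O(\log m)$ and Lemma 4 suffices. Otherwise, set
$$K=\lfloor m^{1/R}/18\rfloor\ge2,\qquad k=2RK^r,\qquad Q=kK\cdot\operatorname{lcm}(1,\dots,R).$$
Hanson [9] proved that $\operatorname{lcm}(1,\dots,R)\le3^R$. Since also $8R^2\le6^R$,
$$m\ge18^RK^R\ge4RkK\,3^R\ge4RQ .$$
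Besides the first $k$ dimensions, designate $RQ$ dimensions as *adjusters*. At least $m/2$ dimensions remain. Use $L=R$ phases, with parameters $p=(m/k)2^{-h}$ for $h=R-1,\dots,0$. All satisfy $p\ge4RK$. Every item has value $\delta\le\varepsilon$, where $kp_1/(8\delta)$ is an integer.

In each round, construct $\mathbf y$ and $\mathbf y'$ as in Theorem 1, now with weight $\delta y_j/p$ in dimension $j\le k$. Let
$$\Delta=\delta(|\mathbf y'|-|\mathbf y|)/p\le2K\delta/p,\qquad d=\Delta/Q .$$
Each adjuster sends the same signal for two weights in $\{0,d,\dots,Rd\}$. For some $f\in[R]$, at least $Q$ adjusters have such a pair with difference $fd$. Choose $Q/f$ of them, which is an integer. Give them their larger weight in the light item and their smaller weight in the heavy item. The other adjusters receive weight zero.

The two items now have the same total weight, and it is at most $\delta/p+R\Delta\le\delta$. Bring this total to $\delta$ by spreading the rest evenly over the remaining dimensions. Both items have unit value one, and they produce identical signals.

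Run the adversary of Theorem 1. The $kp/(8\delta)$ light items of a phase use at most $1/2$ in each of the first $k$ dimensions. They use at most $kKR/(4Q)\le1/4$ in each adjuster, and at most $kp/(4m)\le1/4$ in each remaining dimension. Hence they fit. Lemma 3 gives a ratio of at least $KR/16=\Omega(Rm^{1/R})=\Omega(\Lambda)$. ∎

## 6 RELATED WORK

The closest work is that of Yang et al. [14]. We take from it the problem, its parameters, and the use of discretized reservation functions. Earlier threshold policies include those for one knapsack [16] and for cloud resources [15]. Later work adds departures [13] and gives primal-dual analyses [2]. The logarithmic multidimensional guarantees in [2, 13, 14] use summed costs, following the exponential-cost method for routing and packing [4, 7]. The first step of Lemma 5 is the standard dual bound from that literature. To our knowledge, the dependence of the competitive ratio of OMdKP on the signal alphabet has not been studied.

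Yes/no feedback from resources has a long history in networking. Kelly, Key and Zachary [10] analyze admission control based on marked probe packets under stochastic traffic. Random exponential marking [3] and related schemes [1] convey sums of link prices through one-bit marks. CoinRP applies the rule of [3] directly, and only its competitive analysis is ours.

Other restrictions on information have also been considered. Papadimitriou and Yannakakis [12] study linear programs whose agents know only some of the constraints. Emek et al. [8] give a randomized algorithm for online set packing that can be implemented distributively, in a model where the constraints arrive online. Blumrosen, Nisan and Segal [6] study auctions with few messages per bidder. Our indistinguishable pairs use the standard cut-and-paste argument for simultaneous messages [5]. The weights $1/\sqrt{jk_h}$ were suggested by the weighted Hardy inequality, whose characterization by Muckenhoupt [11] has a maximum-of-products form like (2).

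## 7 CONCLUSION

We characterized how the competitive ratio of OMdKP with small items depends on the number of signals per dimension. For $\theta\ge2$ and every capacity vector, the characterization is tight up to absolute constants for deterministic policies, and up to a factor $O(R)$ for randomized ones. For equal capacities and $\theta\le m$, the square root in LinRP's guarantee is forced by its deterministic veto rule.

Three questions remain open. The first is the optimal ratio for unit densities with unequal capacities, where a dominant dimension can infer the total demand on the others. The second is whether the factor $R$ between Theorems 3 and 4 can be removed. The third is the optimal randomized ratio as a function of the input length.

## A DEFERRED PROOFS

### A.1 Proof of Lemma 1

The term $k=1$ in (2) equals $\log\theta\alpha\ge\log m\ge1$. In particular, the logarithm in a maximizing term is positive. For $t=m$, all $\kappa_t(k)$ equal one, so $k=1$ is a maximizer.

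We have $\kappa_1(k)/t\le\kappa_t(k)\le\kappa_1(k)$. Evaluating at a maximizer of $\Lambda$ gives $\Lambda_t\ge\Lambda/t$.

Conversely, let $k$ attain $\Lambda_t$, and put $k'=\lfloor\kappa_t(k)^r\rfloor\in[1,k]$. Then $\kappa_t(k)/2\le\kappa_1(k')\le\kappa_t(k)$ and $C_{k'}\le C_k$. So the term $k'$ in $\Lambda$ is at least $\Lambda_t/2$. ∎

### A.2 Proof of Lemma 2

Recall that $h_j\le\log\theta\alpha\le\Lambda_t$. If $\Lambda_t\le r$, then every $K_j(h)\le2^{h/r}\le2$, and the claim follows.

Otherwise, let $g=\lfloor\log t+r\log(\Lambda_t/r)\rfloor\ge0$. Since $2^{1/r}\le1+1/r$,
$$\frac{\Lambda_t}{r+1}<\kappa_t(2^g)\le\frac{\Lambda_t}r .$$

For $h\le g+r$, use $K_j(h)\le1+(2^h/t)^{1/r}$. Since $1-2^{-1/r}\ge1/(2r)$, these terms sum to at most
$$h_j+\frac{2\Lambda_t/r}{1-2^{-1/r}}\le5\Lambda_t .$$

Now let $g+r<h\le h_j$, and put $k=\min\{k_h,2^g\}\ge1$. Then $h_k\ge h\ge1$, so $B/C_k\ge\Lambda_t2^h$. Also $k\kappa_t(k)\le2^g\Lambda_t$. Definition (2) therefore gives
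$$\Lambda_t\ge\kappa_t(k)(h-g).$$
As $h-g\ge r+1$, this rules out $k=2^g$. Hence $\kappa_t(k_h)\le\Lambda_t/(h-g)$. Taking $h=h_j$ and using $j\le k_{h_j}$ also gives $\kappa_t(j)\le\Lambda_t/(h_j-g)$. Consequently,
$$K_j(h)\le\sqrt{\kappa_t(j)\,\kappa_t(k_h)}\le\frac{\Lambda_t}{\sqrt{(h_j-g)(h-g)}} .$$
These terms sum to at most $2\Lambda_t$. ∎

### A.3 Proof of Corollary 1 and the Randomized Closed Form

Let $z=(\theta\alpha)^{1/R}$. Since $C_k\ge C_1$ and $\ln x\le x-1$,
$$\Lambda\le\max_{\kappa\ge1}R\kappa\log(z/\kappa)\le R(z-1)/\ln2 .\tag{7}$$
Also $\Lambda\le m^{1/r}\log\theta\alpha$. These bounds prove part (a). With Lemma 4, they give the last row of the table.

Now take equal capacities, so that $\alpha=m$. By Theorems 1, 2 and 6, the optimal deterministic ratio is $\Theta(\Lambda)$.

Suppose $\theta\le m^{1/r}$, which means $z^r\le m$. If $z\le4$, then $\Lambda\ge R\log z\ge\frac23R(z-1)$. If $z>4$, the choice $k=\lfloor(z/2)^r\rfloor$ gives $\Lambda\ge Rz/4$. This proves the first and third rows.

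For $R=2$ and $\theta\ge m$, the $k$-th term of $\Lambda$ is
$$k\log(\theta/m)+2k\log(m/k)=O(m\log(2\theta/m)).$$
The choice $k=\lfloor m/2\rfloor$ gives a matching lower bound, which proves the second row.

For any $\theta$, the choice $k=\lfloor m^{1/4}\rfloor$ gives $\Lambda\ge\frac12k^{1/r}\log\theta m$. A ratio of $O(\log\theta m)$ thus forces $k^{1/r}=O(1)$, that is, $R=\Omega(\log m)$.

Finally, fix $R$ and $\theta$, and let $m\to\infty$. Then $\tau=\Theta(\log m)$. Put $z'=(\theta m/\tau)^{1/R}$. The terms of $\Lambda_\tau$ with $k\le\tau$ are $O(\log m)$. The others equal $R\kappa\log(z'/\kappa)$ with $\kappa=\kappa_\tau(k)$, and so are at most $Rz'/\ln2$. For large $m$, the choice $k=\lfloor\tau(z'/2)^r\rfloor$ lies in $(\tau,m]$ and gives at least $Rz'/4$. Hence $\Lambda_\tau=\Theta((m/\log m)^{1/R})$. ∎
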